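# How much randomisation does a robust model-based sampling design need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Welsh and Wiens (2013) choose a single sample to be robust over a neighbourhood of a transformed linear model. We determine how far this can be improved by changing the predictor and randomising the design. Suppose that $n$ of $N$ units are sampled, that $n/N\to\lambda\in(0,1)$, and that the auxiliary values are distinct. Suppose also that the permitted variance functions move the mean of each unit over an interval whose width is bounded away from zero, as happens under the usual nonlinear transformations. Under moment conditions, and if the widths have a limiting distribution, we find the minimax prediction mean squared error of the total over all predictors and all non-adaptive designs of entropy at most $\log K$. It is asymptotic to $CN^2/K$ when $K\to\infty$ and $K=o(N)$, where $C$ is given by a variational formula. For unit widths, $C=\max_{m\in\mathbb N}m(1-\lambda)^{2m}$ if $\lambda$ is sufficiently small or at least $1-e^{-1/2}$, and this expression is within 6.2% of $C$ for every $\lambda$. For unequal widths and $\lambda\to0$, allocation proportional to the two-thirds power of the width is optimal to within a factor $\pi/e$. The upper bounds rest on a sharp inequality, which we prove: the mean absolute deviation of an infinitely divisible law is at most $\sqrt{2/e}$ times its standard deviation.

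**Keywords** Entropy · Infinite divisibility · Minimax · Prediction · Randomisation · Transformation

## 1 Introduction

A population consists of $N$ units, with known auxiliary values $\mathbf x_1,\dots,\mathbf x_N$ and unknown survey values $Y_1,\dots,Y_N$. A sample $s$ of $n$ units is chosen before any $Y_i$ is seen, and the total $T=\sum_iY_i$ is predicted from the sampled values. Welsh and Wiens (2013) treat this problem when a transformation of $Y$ follows a linear model only approximately. They maximise a bound on the prediction mean squared error (*pmse*) of a smearing predictor over a neighbourhood of the model, and search for the sample which makes the maximum smallest. We ask what any predictor and any design can achieve over the same neighbourhood.

A simple case shows what is at stake. Under the square root transformation, let
$$Y_i=\{x_i\theta+\sigma_\varepsilon g^{1/2}(x_i)\varepsilon_i\}^2,$$
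where the errors are standardised and all that is known of $g$ is $0\le g\le1+\tau_g^2$. Then $EY_i=x_i^2\theta^2+\sigma_\varepsilon^2g(x_i)$. Doubt about a variance has become doubt about a mean, which ranges over an interval of width $\Delta=\sigma_\varepsilon^2(1+\tau_g^2)$. Take the $x_i$ to be distinct and bounded, and let $n/N\to\lambda\in(0,1)$. There are two familiar ways to proceed.

1. A purposive design selects one sample with certainty. The data say nothing about $g$ at the other units, so the maximum *pmse* of every predictor is at least of order $N^2$.
2. Simple random sampling chooses among $\binom Nn$ samples. The expansion estimator then has maximum *pmse* of order $N$, but the designer has no control over which sample is used.

Between these lie designs which choose from a list of $K$ samples or, more generally, have entropy at most $\log K$. We show that if $K\to\infty$, $K=o(N)$, and $\lambda$ is sufficiently small or at least $1-e^{-1/2}$, then the smallest maximum *pmse* in this example is asymptotic to
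$$\frac{\Delta^2N^2}{K}\max_{m=1,2,\dots}m(1-\lambda)^{2m}.\tag{1}$$
For the remaining sampling fractions, (1) is an asymptotic lower bound which is accurate to within 6.2%. We also find the limit for unequal widths, in variational form.

Minimax arguments for unrestricted randomisation go back a long way; see Bickel and Lehmann (1981), Hodges and Lehmann (1982) and Gabler (1990). Aronow and Lopatto (2026) solve the problem for design-unbiased estimators when each outcome lies in a known interval. Their design samples units independently, with probabilities proportional to the widths and truncated at one. Zhai and Wiens (2015) and Waite and Woods (2022) bring randomisation into model-robust design. High entropy is recommended as a source of robustness by Grafström (2010) and Tillé and Wilhelm (2017), and Wynn (1977) studies designs with small support. These works do not give the minimax error at a prescribed entropy.

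The closest results that we know concern the number of random bits used by Monte Carlo methods (Canetti et al. 1995; Heinrich 2020; Xun and Zuckerman 2025). Canetti et al. obtain a lower bound by hiding the signal outside the union of a few samples, and an upper bound by drawing a short list of samples at random. We build on both ideas. The first already yields the order $N^2/(\lambda K)$ for small $\lambda$ and many equally likely samples. Our contribution is the leading constant, over all predictors and under an entropy constraint, together with the inequality needed to evaluate it.

Section 2 describes the neighbourhood and the designs. The minimax loss is found in Sect. 3, its constant is evaluated in Sect. 4, and Sect. 5 applies the results to two common transformations. Proofs are in the Appendix.

## 2 The neighbourhood and the entropy of a design

Following Welsh and Wiens (2013), let
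$$Y_i=\gamma\{\mathbf z^T(\mathbf x_i)\boldsymbol\theta+f(\mathbf x_i)+\sigma_\varepsilon g^{1/2}(\mathbf x_i)\varepsilon_i+\eta(\mathbf x_i)\}.\tag{2}$$
Here $\gamma$ is continuous, the $\varepsilon_i$ are independent and identically distributed with mean zero and variance one, and $\eta$ is a centred process with covariance matrix $\mathbf H_N$. The working model has $f=0$, $g=g_0$ and $\eta=0$. Its neighbourhood is
$$\sum_i\mathbf z(\mathbf x_i)f(\mathbf x_i)=\mathbf 0,\quad \sum_if^2(\mathbf x_i)\le\tau_f^2,\quad 0\le g\le(1+\tau_g^2)g_0,\quad \|\mathbf H_N\|\le\tau_h^2/N,\tag{3}$$
for an induced matrix norm. The law of $\eta$ ranges over a specified family which obeys the last bound and contains $\eta=0$.

We regard $\gamma$, $\boldsymbol\theta$, $\sigma_\varepsilon$ and the error law as known. This only strengthens the lower bounds. The strategies giving the upper bounds use this knowledge only to choose sampling rates.

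Write $Y_i^0$ for (2) with $f$ and $\eta$ set to zero, and suppose that its second moment is bounded over the permitted $g$. Then $EY_i^0$ is continuous in $g(\mathbf x_i)$, so its possible values form an interval $[\ell_i,\ell_i+\Delta_i]$. We call $\Delta_i$ the *width* of unit $i$, and put $\Delta(B)=\sum_{i\in B}\Delta_i$.

A *design* is a probability distribution $w$ on the samples of size $n$, the sample being drawn independently of the $Y_i$. Its entropy is $-\sum_sw(s)\log w(s)$. A *predictor* assigns to each $s$ a measurable function $\hat T_s$ of $(Y_i)_{i\in s}$. A design and a predictor form a *strategy*, whose maximum loss is
$$\mathcal R=\sup_{(3)}\ \sum_sw(s)\,E(\hat T_s-T)^2.\tag{4}$$
For a positive integer $K$, let $\mathcal M_N(K)$ be the infimum of (4) over all strategies with entropy at most $\log K$. This covers every design supported on $K$ samples. Purposive designs are the case $K=1$.

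**Lemma 1** *If the $\mathbf x_i$ are distinct, every strategy has $\mathcal R\ge w(s)\Delta(s^c)^2/4$ for every sample $s$. Hence*
$$\mathcal M_N(K)\ge(N-n)^2\min_i\Delta_i^2/(4K).$$

*Remark* Theorem 1 of Welsh and Wiens (2013) is stated for the *pmse* divided by $N$, whereas its proof treats the *pmse* divided by $N^2$. Under (C1) and (C2) below, Lemma 1 shows that no normalisation of smaller order than $N^2$ can keep the maximum loss of a purposive design bounded.

## 3 The minimax loss

We consider a sequence of populations satisfying the following conditions.

(C1) The $\mathbf x_i$ are distinct, and $n/N\to\lambda\in(0,1)$.

(C2) The widths lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to the law of a random variable $D$.

(C3) Both $\max_iE(Y_i^0)^2$ and $E\sum_i(Y_i-Y_i^0)^2$ are bounded, uniformly in $N$ and over (3).

*Remark* Suppose that $\mathbf z^T(\mathbf x_i)\boldsymbol\theta$ and $g_0(\mathbf x_i)$ are bounded. Then (C3) holds if $\gamma$ is Lipschitz. It also holds if $\gamma$ is the square or the exponential and $\varepsilon_i$ and $\eta$ are Gaussian. In each case the mean value theorem and the Cauchy–Schwarz inequality bound $E(Y_i-Y_i^0)^2$ by a constant multiple of $f^2(\mathbf x_i)+\operatorname{VAR}\eta(\mathbf x_i)$, and these terms sum to at most $\tau_f^2+\tau_h^2$.

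Let $\mathbf a$ be a unit vector of any finite dimension $m$. Let $\mathbf X=(X_1,\dots,X_m)$ have independent Bernoulli$(p)$ coordinates, and let $\mathbf X^{(j)}$ be $\mathbf X$ with its $j$th coordinate set to one. Define
$$\phi_{\mathbf a}(p)=\max_{F:\{0,1\}^m\to\{0,1\}}\ \sum_{j=1}^ma_j\{EF(\mathbf X^{(j)})-EF(\mathbf X)\}.\tag{5}$$
One should think of $\mathbf X$ as recording which of $m$ samples contain a given unit, and of $F$ as deciding whether that unit has a high or a low mean.

**Lemma 2** *The function $\phi_{\mathbf a}$ is continuous and nonincreasing on $[0,1]$. For $0<p\le p'\le1$,*
$$\phi_{\mathbf a}(p)=E\Big\{\sum_ja_j(X_j/p-1)\Big\}_+,\qquad \phi_{\mathbf a}(p)-\phi_{\mathbf a}(p')\le\tfrac12(1/p-1/p')^{1/2}.$$

Now put
$$C(D,\lambda)=\inf_P\ \sup_{\mathbf a}\ [E\{D\phi_{\mathbf a}(P)\}]^2.\tag{6}$$
The supremum is over unit vectors of all dimensions. The infimum is over joint laws of $(D,P)$ with the given law of $D$, with $0\le P\le1$ and with $EP=\lambda$.

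**Theorem 1** *Assume (C1)–(C3). Then $\mathcal M_N(K)=O(N+N^2/K)$, uniformly in $K$. If $K\to\infty$ with $N$, then $\liminf K\mathcal M_N(K)/N^2\ge C(D,\lambda)$. If in addition $K/N\to0$, then*
$$\mathcal M_N(K)=\{C(D,\lambda)+o(1)\}\,N^2/K.\tag{7}$$

The bound is approached by simple strategies. Choose rates $p_i$ whose sum is slightly less than $n$, and generate once and for all an array of independent Bernoulli$(p_i)$ variables $X_{ik}$, $k=1,\dots,K$. The $k$th sample is $\{i:X_{ik}=1\}$, padded with arbitrary units to size $n$. Select $k$ uniformly and use
$$\hat T_k=\sum_iX_{ik}Y_i/p_i.\tag{8}$$
The maximum in (4) is taken after the array has been fixed. Thus, in the range covered by (7), no nonlinear predictor improves the leading term.

*Remark* If the variances of the $Y_i$ under the working model are bounded away from zero, the unsampled units contribute order $N$ to every loss. Then $\mathcal M_N(K)$ has exact order $N+N^2/K$. To reach order $N$, entropy $\log N-O(1)$ is necessary and entropy $\log N$ is sufficient. By comparison, simple random sampling has entropy of order $N$.

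## 4 Evaluating the constant

Spreading $\mathbf a$ evenly over many coordinates makes the sum in Lemma 2 nearly normal, and gives $\phi_{\mathbf a}^2(p)\approx(1-p)/(2\pi p)$. This is not the worst case. For small $p$ the sum is close to an infinitely divisible variable, whose jumps may have either sign, and the worst case turns out to be Poisson. We first need an integral inequality.

**Lemma 3** *Let $\kappa$ be a measure of mass $1/2$ on $[-1,1]$, and let $\psi(t)=\int(e^{ta}-1-ta)a^{-2}\kappa(da)$, the integrand being $t^2/2$ at $a=0$. Then*
$$\int_{-\infty}^\infty\psi''(t/2)e^{-\psi(t)}\,dt\ge\sqrt e,$$
*and the inequality is strict unless $\kappa$ is a point mass at $1$ or at $-1$.*

Write $\Pi_\mu$ for a Poisson variable with mean $\mu$.

**Theorem 2** *If $S$ is infinitely divisible, with mean zero and variance $\sigma^2<\infty$, then*
$$E|S|\le\sqrt{2/e}\;\sigma.$$
*Equality holds if and only if $S$ is distributed as a multiple of $\Pi_{1/2}-1/2$.*

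Within the Poisson family the constant $\sqrt{2/e}$ is familiar; see Adell and Jodrá (2006). We do not know of a published bound with this constant for the whole class. Our proof perturbs the Lévy measure of an extremal law, in the spirit of Molchanov and Zuyev (2000), and then integrates the resulting conditions along an exponential family.

Define
$$c_-(p)=\max_{m=1,2,\dots}m(1-p)^{2m},\qquad c_+(p)=\max_{t\in[1,\infty)}t(1-p)^{2t}.$$

**Lemma 4** (i) *For $0<p<1$ and every unit vector $\mathbf a$,*
$$\phi_{\mathbf a}^2(p)\le\frac1{2e\log\{1/(1-p)\}}.$$
(ii) *There is an absolute constant $\lambda_0>0$ such that $\sup_{\mathbf a}\phi_{\mathbf a}^2(p)=c_-(p)$ for $0<p\le\lambda_0$.*

In the language of Boolean functions, (ii) says that for small $p$ an OR function has the largest first-level Fourier weight under the $p$-biased measure.

**Theorem 3** (i) *If $D$ is a constant $\Delta$, then $C(D,\lambda)=\Delta^2c(\lambda)$, where*
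$$c_-(\lambda)\le c(\lambda)\le c_+(\lambda)\le1.062\,c_-(\lambda).$$
*Moreover $c(\lambda)=c_-(\lambda)$ if $\lambda\le\lambda_0$, if $\lambda\ge1-e^{-1/2}$, or if $\lambda=1-e^{-1/(2m)}$ for a positive integer $m$. In particular $\lambda c(\lambda)\to1/(2e)$ as $\lambda\to0$.*

(ii) *For $D$ as in (C2), put $\Lambda=(ED^{2/3})^3$. If $P=\lambda D^{2/3}/ED^{2/3}$ is at most one, then*
$$\frac{\{\Lambda^{1/2}-\lambda(ED^2)^{1/2}\}_+^2}{2\pi\lambda}\le C(D,\lambda)\le\sup_{\mathbf a}[E\{D\phi_{\mathbf a}(P)\}]^2\le\frac{\Lambda}{2e\lambda}.$$

By (ii), rates proportional to $\Delta_i^{2/3}$ are optimal to within a factor which tends to $\pi/e<1.16$ as $\lambda\to0$. This allocation differs from the proportional one which Aronow and Lopatto (2026) find when entropy is free.

*Remark* We expect that $c(\lambda)=c_-(\lambda)$ for every $\lambda$, but have not proved it. Our argument gives no numerical value for $\lambda_0$.

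## 5 The square root and logarithmic transformations

These are the two transformations used by Welsh and Wiens for the sugar farm population. For the square root, and for the logarithm with Gaussian errors, the widths are respectively
$$\Delta_i=\sigma_\varepsilon^2(1+\tau_g^2)g_0(\mathbf x_i),\qquad \Delta_i=e^{\mathbf z^T(\mathbf x_i)\boldsymbol\theta}\big\{e^{\sigma_\varepsilon^2(1+\tau_g^2)g_0(\mathbf x_i)/2}-1\big\}.$$
In the first case the two-thirds rule needs no parameter values: with $g_0(x)=x$, it samples at rates proportional to $x^{2/3}$. With constant $g_0$, Theorem 3(i) applies and gives the claims made about (1). Table 1 shows the bounds at several sampling fractions, including that of the sugar farm study.

**Table 1** Bounds on $c(\lambda)$

| $\lambda$ | From Lemma 1 | Maximising $m$ | $c_-(\lambda)$ | $c_+(\lambda)$ |
|---|---|---|---|---|
| 0.01 | 0.245 | 50 | 18.302 | 18.302 |
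| 30/338 | 0.208 | 5 | 1.974 | 1.979 |
| 0.2 | 0.160 | 2 | 0.819 | 0.824 |
| 0.3 | 0.123 | 1 | 0.490 | 0.516 |
| 0.5 | 0.063 | 1 | 0.250 | 0.250 |

The departures which force $c_-(\lambda)$ are easy to describe. Take $m$ of the most probable samples, make the variance small on their union, and make it large elsewhere. Each of these samples sees a population of uniformly small variance, although a fraction of about $(1-\lambda)^m$ or more of the units has a raised mean.

Such variance functions are irregular. The neighbourhood (3) permits them when the $\mathbf x_i$ are distinct, but ties (which occur among the sugar farms) or a smoothness assumption would restrict them. Under (C1) and (C2), however, neither a better search for one sample nor a random choice among a bounded number of good samples reduces the order $N^2$.

## Appendix: Derivations

*Proof of Lemma 1* We may assume that $\mathcal R<\infty$. For a set $B$ of units, take $f=0$ and $\eta=0$, and choose $g$ so that $EY_i=\ell_i+\Delta_i1(i\in B)$, using two fixed values of $g(\mathbf x_i)$ for each $i$. This is possible because the $\mathbf x_i$ are distinct. For $w(s)>0$, let $b_s(B)=E(\hat T_s-T)$ under this model. The law of the sampled values depends only on $B\cap s$. Therefore
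$$\sum_sw(s)b_s^2(B)\le\mathcal R,\qquad b_s(B)-b_s(B')=\Delta(B')-\Delta(B)\ \text{ if }B\cap s=B'\cap s.\tag{9}$$
Taking $B=\emptyset$ and $B'=s^c$ shows that one of these two biases has magnitude at least $\Delta(s^c)/2$. Finally, entropy at most $\log K$ forces $\max_sw(s)\ge1/K$. □

*Proof of Lemma 2* The function (5) is a maximum of finitely many polynomials, so is continuous. For $p>0$ we have $EF(\mathbf X^{(j)})=E\{F(\mathbf X)X_j\}/p$, which gives the formula.

Write $X_j=X_j'X_j''$, with independent Bernoulli$(p')$ and Bernoulli$(p/p')$ factors. Then $E(X_j/p\mid X_j')=X_j'/p'$, and monotonicity follows from Jensen's inequality. The difference $\sum_ja_j(X_j/p-X_j'/p')$ is centred with variance $1/p-1/p'$. The mean of its positive part is at most half its standard deviation, which gives the last claim. □

*Proof of Theorem 1* **Lower bound.** Take strategies with entropy at most $\log K$, where $K\to\infty$. It suffices to consider a subsequence along which $K\mathcal R/N^2$ has a finite limit. List the samples $s_1,s_2,\dots$ in order of decreasing probability $w_1\ge w_2\ge\cdots$, and write $b_k=b_{s_k}$.

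By Lemma 1, $w_1=O(1/K)$. Put $L=\lceil K^{1/2}\rceil$. The samples after the $L$th have total probability $1-O(K^{-1/2})$, and each has probability at most $w_L$. Hence
$$\log K\ge\{1-O(K^{-1/2})\}\log(1/w_L),$$
so that $1/w_L\le\{1+o(1)\}K$. By (9), every set $B$ satisfies
$$\sum_{k\le L}b_k^2(B)\le\rho^2,\qquad\text{where }\rho^2=\mathcal R/w_L\le\{1+o(1)\}K\mathcal R.\tag{10}$$

Let $p_i$ be the fraction of $s_1,\dots,s_L$ which contain $i$, so that $\sum_ip_i=n$. Fix a unit vector $\mathbf a\in\mathbb R^m$, and let $F_i$ attain the maximum in (5) at $p_i$. Draw $k_1,\dots,k_m$ independently and uniformly from $\{1,\dots,L\}$. The vector $\mathbf X_i$ with coordinates $1(i\in s_{k_j})$ then has independent Bernoulli$(p_i)$ coordinates. Define
$$B=\{i:F_i(\mathbf X_i)=1\},\qquad B_j=\{i:F_i(\mathbf X_i^{(j)})=1\}.$$
The sets $B$ and $B_j$ agree on $s_{k_j}$. Thus (5) and (9) give
$$\sum_i\Delta_i\phi_{\mathbf a}(p_i)=E\sum_ja_j\{\Delta(B_j)-\Delta(B)\}=E\sum_ja_jb_{k_j}(B)-\sum_ja_jEb_{k_j}(B_j).$$

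By (10), $\sum_ja_jb_{k_j}(B)$ is at most $\rho$ when the $k_j$ are distinct, and at most $m^{1/2}\rho$ always. A repetition has probability at most $m^2/L$. Moreover $B_j$ is independent of $k_j$, so (10) gives $|Eb_{k_j}(B_j)|\le\rho L^{-1/2}$. Consequently
$$\sum_i\Delta_i\phi_{\mathbf a}(p_i)\le\rho\{1+m^{5/2}/L+(m/L)^{1/2}\}.\tag{11}$$

Along a further subsequence, which does not depend on $\mathbf a$, the empirical law of $(\Delta_i,p_i)$ converges to that of a pair $(D,P)$ with $EP=\lambda$. Divide (11) by $N$ and pass to the limit. This gives $[E\{D\phi_{\mathbf a}(P)\}]^2\le\lim K\mathcal R/N^2$ for every $\mathbf a$, as required.

**Upper bound.** Fix $\delta>0$. Suppose that $K\le N$, $\delta\le p_i\le1$ and $\sum_ip_i\le n-\delta N$. We show that, for large $N$, some array $(X_{ik})$ gives a strategy (8) with
$$(K\mathcal R)^{1/2}\le\sup_{\mathbf a}\sum_i\Delta_i\phi_{\mathbf a}(p_i)+O\{(KN)^{1/2}\}.\tag{12}$$

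Let $\mathbf v_i\in\mathbb R^K$ have coordinates $X_{ik}/p_i-1$. These vectors are independent and centred, and $\|\mathbf v_i\|^2\le K/\delta^2$. Put
$$V_1=\Big\|\sum_i\ell_i\mathbf v_i\Big\|,\qquad V_2=\sup_{\mathbf a\in\mathbb R^K,\ \|\mathbf a\|=1}\Big|\sum_i\Delta_i\{(\mathbf a^T\mathbf v_i)_+-\phi_{\mathbf a}(p_i)\}\Big|.$$
The $\ell_i$ are bounded by (C3), so $EV_1^2=O(KN)$.

For independent bounded random vectors $\mathbf y_i$, independent random signs $\xi_i$, and a 1-Lipschitz function $\chi$ with $\chi(0)=0$, symmetrisation and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give
$$E\sup_{\|\mathbf a\|=1}\Big|\sum_i\{\chi(\mathbf a^T\mathbf y_i)-E\chi(\mathbf a^T\mathbf y_i)\}\Big|\le4E\Big\|\sum_i\xi_i\mathbf y_i\Big\|.$$
With $\mathbf y_i=\Delta_i\mathbf v_i$ and Lemma 2, this yields $EV_2=O\{(KN)^{1/2}\}$.

By Hoeffding's inequality, the probability that $\sum_iX_{ik}>n$ for some $k$ is at most $Ke^{-2\delta^2N}$. By Markov's inequality we can therefore fix an array for which all these sums are at most $n$ and $V_1+V_2=O\{(KN)^{1/2}\}$. If padded samples coincide, average their predictors; this cannot increase the loss.

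With the array fixed, the vector of errors $(\hat T_k-T)_{k\le K}$ is $\sum_iY_i\mathbf v_i$. Under any model in (3),
$$Y_i=\ell_i+u_i\Delta_i+(Y_i^0-EY_i^0)+(Y_i-Y_i^0),\qquad0\le u_i\le1.$$
We bound the four contributions to the error vector separately. The first has norm $V_1$. The second has norm at most
$$\sup_{\|\mathbf a\|=1}\sum_i\Delta_i(\mathbf a^T\mathbf v_i)_+\le\sup_{\mathbf a}\sum_i\Delta_i\phi_{\mathbf a}(p_i)+V_2.$$
The third has mean squared norm $\sum_i\operatorname{VAR}(Y_i^0)\|\mathbf v_i\|^2=O(KN)$. The fourth has mean squared norm at most $\sum_i\|\mathbf v_i\|^2\cdot E\sum_i(Y_i-Y_i^0)^2=O(KN)$. Minkowski's inequality now gives (12).

Taking $p_i=\lambda/2$ proves that $\mathcal M_N(K)=O(N^2/K)$ for $K\le N$. For $K>N$, use $\mathcal M_N(K)\le\mathcal M_N(N)$.

To prove (7), take any pair $(D,P)$ allowed in (6), and put $P'=(1-\epsilon)P+\epsilon\lambda/2$, where $0<\epsilon<1$. Then $P'\ge\epsilon\lambda/2$ and $EP'<\lambda$. If $P\le\lambda/2$ then $P'\ge P$. Otherwise $\lambda/2\le P'\le P\le P'+\epsilon$. In both cases Lemma 2 gives
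$$\phi_{\mathbf a}(P')\le\phi_{\mathbf a}(P)+\epsilon^{1/2}/\lambda.$$

Choose $p_i\in[\epsilon\lambda/2,1]$ so that the empirical law of $(\Delta_i,p_i)$ converges to that of $(D,P')$. To do so, split the range of the widths into short intervals whose endpoints carry no mass, assign equally spaced quantiles of the conditional law of $P'$ within each interval of positive mass, and let the intervals shrink slowly.

By Lemma 2, the functions $(d,p)\mapsto d\phi_{\mathbf a}(p)$ are uniformly bounded and equicontinuous on the relevant compact set. Hence $N^{-1}\sum_i\Delta_i\phi_{\mathbf a}(p_i)\to E\{D\phi_{\mathbf a}(P')\}$ uniformly in $\mathbf a$. Apply (12) with $K=o(N)$, let $\epsilon\to0$, and take the infimum over $P$. □

*Proof of Lemma 3* Let $A$ have law $2\kappa$, and put $u=EA$. By reflection we may take $u\ge0$. Define
$$y(x)=\int_0^xEe^{rA}\,dr,\qquad y_u(x)=\int_0^xe^{ur}\,dr,\qquad\Psi_u(x)=\int_0^x2e^{ur}\sinh r\,dr.$$
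The integral in the lemma is $J=\int e^{-\psi(2x)}y'(x)\,dx$. Since $|A|\le1$, for $x\ge0$ we have
$$\frac{d}{dx}\psi(2x)=E\Big\{e^{xA}\,\frac{2\sinh(xA)}A\Big\}\le2y'(x)\sinh x.$$
It follows that $\psi(2x)\le\int_0^{y(x)}2\sinh y^{-1}(v)\,dv$.

Jensen's inequality gives $y\ge y_u$ on $[0,\infty)$, so $y^{-1}\le y_u^{-1}$ on $[0,y_u(\infty))$. The contribution of $x\ge0$ to $J$ is therefore at least
$$\int_0^{y_u(\infty)}\exp\Big\{-\int_0^z2\sinh y_u^{-1}(v)\,dv\Big\}dz=\int_0^\infty e^{ux-\Psi_u(x)}dx.$$
This step does not use the sign of $u$. Applying it also to $-A$ gives $J\ge\int_{-\infty}^\infty e^{ux-\Psi_u(x)}dx$.

Let $W$ have a density, with differential entropy $h(W)$. Jensen's inequality gives $\log J\ge\beta_W(u)$, where
$$\begin{aligned}\beta_W(u)&=h(W)+uEW-E\Psi_u(W)\\&=h(W)+uEW-\frac{Ee^{(1+u)W}-1}{1+u}-\frac{Ee^{(u-1)W}-1}{1-u}.\end{aligned}$$
At $u=1$ the last fraction is read as $-EW$. For either sign of $x$, $\Psi_u(x)$ is convex in $u$. Thus $\beta_W$ is concave, and on any interval it need only be checked at the endpoints.

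We use three choices of $W$. Below, $G_k$ is a gamma variable with shape $k$ and unit scale, and $\gamma_0=0.577216\ldots$ is Euler's constant.

| $W$ | $h(W)$ | $EW$ | $Ee^{rW}$ | Range of $u$ | $\beta_W$ at the endpoints |
|---|---|---|---|---|---|
| Normal$(0,\frac25)$ | $\frac12\log\frac{4\pi e}5$ | $0$ | $e^{r^2/5}$ | $[0,0.3]$ | 0.5180, 0.5044 |
| $\log(2G_3/5)$ | $\log2+3\gamma_0-\frac32$ | $\frac32-\gamma_0+\log\frac25$ | $\frac12(\frac25)^r\Gamma(3+r)$ | $[0.3,0.7]$ | 0.5069, 0.5060 |
| $\frac12\log(2G_1)$ | $1+\gamma_0-\log2$ | $\frac12(\log2-\gamma_0)$ | $2^{r/2}\Gamma(1+\frac r2)$ | $[0.7,1]$ | 0.5015, exactly $\frac12$ |

The decimals are rounded to four places. They follow from $\Gamma(z+1)=z\Gamma(z)$ and the six-place values $\Gamma(1.3)=0.897471$, $\Gamma(1.7)=0.908639$ and $\Gamma(1.85)=0.945611$. The last entry is $h(W)+2EW-\frac12=\frac12$.

Hence $\log J\ge\frac12$, with strict inequality unless $u=1$, that is, unless $A=1$ almost surely. □

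*Proof of Theorem 2* **An extremal law.** For centred $S$ we have $E|S|=2ES_+$. The centred infinitely divisible laws with variance at most $1/2$ form a weakly compact, uniformly integrable family. So $ES_+$ attains a maximum $M$ on this family, and by scaling every maximiser has variance $1/2$. The choice $\Pi_{1/2}-1/2$ shows that $2M\ge e^{-1/2}$. It suffices to prove that any maximiser $S$ is distributed as $\pm(\Pi_{1/2}-1/2)$.

By scaling, a centred infinitely divisible $S'$ of variance $v$ satisfies
$$ES'_+\le M(2v)^{1/2}\le M+M(v-\tfrac12).\tag{13}$$
Kolmogorov's representation is
$$\log Ee^{itS}=\int(e^{ita}-1-ita)a^{-2}\kappa(da),$$
where $\kappa$ has mass $1/2$. The Lévy measure is $\nu(da)=a^{-2}\kappa(da)$ on $a\ne0$, and the Gaussian part has variance $\kappa\{0\}$.

Adding an independent normal variable of variance $\epsilon^2$ increases $ES_+$ by at least $\epsilon\Pr(S=0)/\sqrt{2\pi}$. Hence (13) forces $\Pr(S=0)=0$.

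**First-order conditions.** Let $\Omega_b$ be the event that exactly one of $S$ and $S+b$ is positive. Define the convex function
$$Q(b)=E(S+b)_+-ES_+-b\Pr(S>0)=E(|S+b|;\Omega_b).\tag{14}$$

Let $\nu_0$ be a finite measure with bounded support, and let $U_\epsilon$ be centred compound Poisson with Lévy measure $\epsilon\nu_0$. Suppose that $S_\epsilon$ is centred, is independent of $U_\epsilon$, has bounded variance, and converges in law to $S$ as $\epsilon\to0$. Then
$$E(S_\epsilon+U_\epsilon)_+=E(S_\epsilon)_++\epsilon\int Q\,d\nu_0+o(\epsilon).\tag{15}$$
To see this, condition on the number of jumps. With no jump, the centring changes the expectation by $-\epsilon\Pr(S>0)\int b\,\nu_0(db)+o(\epsilon)$, because $\Pr(S=0)=0$. One jump contributes a change of $\epsilon\int\{E(S+b)_+-ES_+\}\nu_0(db)+o(\epsilon)$. More jumps contribute $O(\epsilon^2)$.

First take $S_\epsilon=S$ and let $\nu_0$ be a unit mass at $b$. Then (13) and (15) give $Q(b)\le Mb^2$ for all $b$.

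Next let $\nu_0$ be the restriction of $\nu$ to a compact set not containing zero. Obtain $S_\epsilon$ by replacing $\nu$ with $\nu-\epsilon\nu_0$, so that $S_\epsilon+U_\epsilon$ has the law of $S$. Now (13) and (15) give $\int\{Q(b)-Mb^2\}\nu_0(db)\ge0$. Hence $Q(a)=Ma^2$ for $\nu$-almost every $a$.

At such a point the convex function $Q$ touches a parabola lying above it, so $Q$ is differentiable there and $Q'(a)=2Ma$. Also $Q'(a)=\operatorname{sign}(a)\Pr(\Omega_a)$, and $a(S+a)\ge0$ on $\Omega_a$. We conclude that
$$\Pr(\Omega_a)=2M|a|,\qquad E(S+a\mid\Omega_a)=a/2\qquad\text{for $\nu$-almost every }a.\tag{16}$$

On $\Omega_a$ the variable $S$ does not change sign. So (16) gives $Ma^2=E(|S|;\Omega_a)\le M$. Thus $\kappa$ is carried by $[-1,1]$, and $\psi(t)=\log Ee^{tS}$ is finite and has the form in Lemma 3.

If $\kappa\{0\}>0$, then $S$ has a continuous density $\varrho$, and the derivative of $ES_+$ with respect to the Gaussian variance is $\varrho(0)/2$. That variance can be moved in either direction, so (13) gives $\varrho(0)=2M$.

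**Exponential tilting.** For smooth $\chi$ with compactly supported derivative,
$$\operatorname{COV}\{S,\chi(S)\}=\int E\,\frac{\chi(S+a)-\chi(S)}a\ \kappa(da),\tag{17}$$
the integrand being $E\chi'(S)$ at $a=0$. This standard identity (see Arras and Houdré 2019) holds for every infinitely divisible law with finite variance. It follows for $\chi(x)=e^{itx}$ by differentiating the characteristic function, and then in general by Fourier inversion of $\chi'$.

Let $\Pr_t$ have density $e^{tS-\psi(t)}$ with respect to $\Pr$. Under $\Pr_t$, $S$ is infinitely divisible, with $e^{ta}\kappa(da)$ in place of $\kappa$. Apply (17) under $\Pr_t$ to a nondecreasing $\chi$ which is zero on $(-\infty,0]$ and one on $[\delta,\infty)$. The integrand is nonnegative, so Fatou's lemma as $\delta\to0$ gives
$$\frac d{dt}\Pr\nolimits_t(S>0)=\operatorname{COV}_t\{S,1(S>0)\}\ge\int_{a\ne0}\frac{e^{ta}\Pr_t(\Omega_a)}{|a|}\kappa(da)+2M\kappa\{0\}e^{-\psi(t)}.$$
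By (16) and Jensen's inequality,
$$e^{ta}\Pr\nolimits_t(\Omega_a)=e^{-\psi(t)}E(e^{t(S+a)};\Omega_a)\ge2M|a|e^{ta/2-\psi(t)}.$$
Since $\psi''(t)=\int e^{ta}\kappa(da)$, we obtain
$$\frac d{dt}\Pr\nolimits_t(S>0)\ge2M\psi''(t/2)e^{-\psi(t)}.$$

The left side has integral at most one over the real line. Lemma 3 therefore gives $2M\le e^{-1/2}$. As $2M\ge e^{-1/2}$, equality holds in Lemma 3, so $\kappa$ is a point mass at $1$ or $-1$. That is, $S$ is distributed as $\pm(\Pi_{1/2}-1/2)$. □

*Proof of Lemma 4* Put $q=1-p$ and $\mu=\log(1/q)$. Represent $X_j$ as $1(N_j\ge1)$, where the $N_j$ are independent copies of $\Pi_\mu$.

(i) The identity $E\{\Pi_\mu\chi(\Pi_\mu)\}=\mu E\chi(\Pi_\mu+1)$ gives
$$E\{(N_j-\mu)F(\mathbf X)\}=\mu\{EF(\mathbf X^{(j)})-EF(\mathbf X)\}.$$
Thus $\phi_{\mathbf a}(p)\le\mu^{-1}E\{\sum_ja_j(N_j-\mu)\}_+$. The sum is infinitely divisible with variance $\mu$, so Theorem 2 gives $\phi_{\mathbf a}(p)\le(2e\mu)^{-1/2}$.

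(ii) Taking $F=\max_jX_j$ in (5) gives
$$\phi_{\mathbf a}(p)\ge m^{1/2}(1-p)^m\quad\text{for }\mathbf a=m^{-1/2}(1,\dots,1)^T,\quad0\le p\le1.\tag{18}$$
So the supremum is at least $c_-(p)$.

Suppose that, along a sequence $p\to0$, some unit vector has $\phi_{\mathbf a}^2(p)>c_-(p)$. Replace it by a maximiser in the same dimension and delete any zero coordinates. Then rescale it so that $S=\sum_ja_j(X_j-p)$ has variance $1/2$, and put $M=ES_+$. We have $M^2>pc_-(p)/(2q)$ and $pc_-(p)\to1/(2e)$, so $\liminf M\ge M_*=1/(2\sqrt e)$.

The difference between $S$ and $\sum_ja_j(N_j-\mu)$ is centred, with variance $\|\mathbf a\|^2O(p^2)=O(p)$. Every weak limit of $S$ is therefore centred and infinitely divisible, with variance at most $1/2$. By Theorem 2, after passing to a subsequence and possibly changing sign, $S$ converges in law to $S_*=\Pi_{1/2}-1/2$ and $M\to M_*$.

By maximality, (13) holds for every linear combination $S'$ of the variables $X_j-p$. Let $F=1(S>0)$. Then $E(FS')\le M+M(\operatorname{VAR}S'-\frac12)$, with equality at $S'=S$. Differentiating in the $j$th coefficient gives
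$$E\{F(X_j-p)\}=2Mpq\,a_j.\tag{19}$$
In particular $|a_j|\le1/(2M)$.

We next show that every coefficient is close to zero or one. Choose indices $j$, depending on $p$, such that $a_j\to b$ along a subsequence. Put $S_j=S-a_j(X_j-p)$, which also converges in law to $S_*$. By (13),
$$Mpq\,a_j^2\le qE(S_j-pa_j)_++pE(S_j+qa_j)_+-E(S_j)_+=pQ_*(b)+o(p),$$
where $Q_*$ is (14) for $S_*$. Hence $Q_*(b)\ge M_*b^2$.

For $b\ge0$ we have $Q_*(b)=M_*(2b-1)_+$. For $b<0$ we have $Q_*(b)\le(1-e^{-1/2})(|b|-\frac12)_+<M_*b^2$. So $b\in\{0,1\}$, and therefore $\max_j\min(|a_j|,|a_j-1|)\to0$.

Write $S=S''+Z$, where $S''$ collects the $r$ terms with coefficients near one and $Z$ collects the rest. Let $v=\operatorname{VAR}Z$. Then $v\to0$, since otherwise Lindeberg's theorem would give the discrete variable $S_*$ a nondegenerate normal component. It follows that $rp\to1/2$.

Let $F_0$ be the maximum of the $r$ indicators appearing in $S''$. For small $p$ we have $S''\le-1/4$ when $F_0=0$, and $S''\ge1/4$ when $F_0=1$. Thus $F=F_0$ unless $|Z|\ge1/4$. Let $\epsilon\to0$ bound the magnitudes of the coefficients in $Z$. By (19) and the independence of $F_0$ and $Z$,
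$$2Mv=E\{(F-F_0)Z\}\le64EZ^4\le64v(3v+\epsilon^2).$$
This forces $v=0$ for small $p$. Then $F=F_0$, and the value of (5) for the normalised vector is $q^r\sum_ja_j/\|\mathbf a\|\le r^{1/2}q^r$. Its square is at most $c_-(p)$, a contradiction. □

*Proof of Theorem 3* (i) By (18) and Jensen's inequality, every $P$ with $EP=\lambda$ has $\sup_{\mathbf a}E\phi_{\mathbf a}(P)\ge m^{1/2}(1-\lambda)^m$ for all $m$. Hence $c\ge c_-$.

Put $\lambda_1=1-e^{-1/2}$ and $t_*=1/[2\log\{1/(1-\lambda)\}]$. The function $t(1-\lambda)^{2t}$ increases up to $t_*$, where it equals $t_*/e$, and then decreases.

Suppose that $\lambda\le\lambda_1$, so that $t_*\ge1$. The choice $P=\lambda$ and Lemma 4(i) give $c\le t_*/e=c_+$. This equals $c_-$ when $t_*$ is an integer. If $\lambda\le\lambda_0$, the same choice and Lemma 4(ii) give $c=c_-$. In general the interval $[t_*\log2,\,2t_*\log2]$ contains a positive integer $m$. With $x=m/t_*$,
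$$c_-/c_+\ge xe^{1-x}\ge(e\log2)/2>1/1.062.$$

Suppose that $\lambda\ge\lambda_1$, so that $c_-=c_+=(1-\lambda)^2$. Let $P=\lambda_1$ with probability $(1-\lambda)e^{1/2}$, and $P=1$ otherwise. Then $EP=\lambda$. Since $\phi_{\mathbf a}(1)=0$ and $\phi_{\mathbf a}(\lambda_1)\le e^{-1/2}$, we obtain $c\le(1-\lambda)^2$.

(ii) Lemma 4(i) gives $\phi_{\mathbf a}(p)\le(2ep)^{-1/2}$. Substituting the stated $P$ gives the upper bound.

For the lower bound, take any $P$ allowed in (6), and let $m\to\infty$ with $\mathbf a$ as in (18). By the central limit theorem,
$$\phi_{\mathbf a}(p)\to\{(1-p)/(2\pi p)\}^{1/2}\ge(2\pi)^{-1/2}(p^{-1/2}-p^{1/2})$$
for $p>0$, while $\phi_{\mathbf a}(0)\to\infty$. Fatou's lemma then gives
$$(2\pi)^{1/2}\sup_{\mathbf a}E\{D\phi_{\mathbf a}(P)\}\ge E(DP^{-1/2})-E(DP^{1/2}).$$
By Hölder's inequality, $ED^{2/3}\le\{E(DP^{-1/2})\}^{2/3}\lambda^{1/3}$, so the first term is at least $(\Lambda/\lambda)^{1/2}$. By the Cauchy–Schwarz inequality, the second is at most $(\lambda ED^2)^{1/2}$. □
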